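# Oblivious PAC Learning of Concepts Related by Arbitrary Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns (1992) showed that inclusions between concepts of an intersection-closed class can be read off from hypotheses learned in complete isolation, and noted that his method falls short of general inference. We study an *arbitrary* law on $\ell$ target concepts, such as a first-order theory of $\ell$ relations. The law is fixed in advance, and the concepts come from any class of VC dimension $d$. Each isolated run outputs a lower and an upper hypothesis, both of error at most $\epsilon$, and predicts only where they agree.

Our algorithm needs no knowledge of the distribution and takes $(M/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples per run. If the targets obey the law, then with high probability the predictions on *every* set of $M$ inputs agree with some exact solution of the law. When the distribution is known, $(1/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples suffice for one solution to agree with all the predictions at once. For this last task we prove that an exponent of $2^{\Omega(d\ell)}$ is necessary in the worst case. Our bounds concern sample size, and the algorithms need not be computationally efficient.

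## Introduction and Motivation

In this paper we ask which relationships among target concepts can survive when the concepts are learned separately in the Probably Approximately Correct (PAC) model (Valiant 1984). The question comes from (Kearns 1992), where the goal is precise logical inference with imperfect learned predicates. Kearns proved that comparing one hypothesis per concept cannot even detect inclusion, and that two hypotheses per concept do detect it for classes closed under intersection or union. His method handles a few other propositional formulae. He found no way to apply it to $f_1\wedge f_2\Rightarrow f_3$, and it does not address laws that link *different* inputs.

As an informal example, suppose that three learners who never meet acquire the relations *parent*, *brother* and *uncle* from random labeled pairs. Each will make some errors. We would nevertheless like their predictions to respect the rule that a parent's brother is an uncle, for every triple of people, however unlikely. We allow each learner to abstain on a small fraction of the pairs. Thus a run outputs a *bracket* $h^-\subseteq h^+$, predicts 1 inside $h^-$, and predicts 0 outside $h^+$.

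We place no restriction on the form of the rule. A *law* is any set of $\ell$-tuples of concepts, which we call its *solutions*. The learner is told which laws may be of interest, but not whether they hold or what the other targets are. For one law over a class of VC dimension $d$, we prove the following.

1. **Unknown Distribution:** With $(M/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples per run, if the law is true then the predictions on any $M$ inputs extend to a solution. In particular, the predictions obey every universally quantified clause with at most $M$ atoms that follows from the law.

2. **Known Distribution:** With $(1/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples per run, if the law is true then the brackets contain an entire solution. This applies to laws with alternating quantifiers, and to laws not expressible in first-order logic at all.

3. **The Price of Isolation:** For $d\ge 40$, $\ell\ge2$ and small $\epsilon$, there are a class and a law for which the second task requires $(1/\epsilon)^{2^{\Omega(d\ell)}}$ examples. Runs that pooled their data would need only about $d/\epsilon$ examples each.

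So for every class of finite VC dimension and every law, a number of examples polynomial in $1/\epsilon$ can replace all communication between the runs, in the two senses above. For the second task we also determine the worst-case degree of the polynomial, up to the constant in its exponent.

To our knowledge, no earlier result covers general laws among separately learned targets. Replicability (Impagliazzo et al. 2022) and its relaxations (Hopkins, Impagliazzo and Ye 2025) compare runs on the *same* target. In PAC semantics (Valiant 2000; Belle and Juba 2019; Ge and Juba 2026), a rule is required to hold with high probability in a random scene. Closer to our setting, Adams and Nobel (2012) show that under any fixed distribution, finitely many narrow brackets cover a countable class of finite VC dimension. However, their number cannot be bounded in terms of $d$ and $\epsilon$ (van Handel 2013). Quantitative uses of brackets have therefore relied on further structure, such as that of halfspaces (Braverman et al. 2021; Montasser 2026). Our main technical result shows that such structure is unnecessary if the brackets need only contain *some* solution of the law.

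The paper is organized as follows. We first explain why the obvious methods fail, and then define the model. After sketching the intuition, we prove a lemma on families of small sets and use it to prove a combinatorial coordination theorem. From this theorem we derive our two algorithms. We then prove the lower bound, and close with applications to first-order logic.

## Why Are General Laws Difficult?

If every bracket contained its target, every true law would be preserved. This is the reliable learning of (Rivest and Sloan 1988), and it fails for very simple classes. Let the concepts be the lines of the plane over a field of $Q$ elements, under the uniform distribution (compare (Alon, Haussler and Welzl 1987)). The VC dimension is 2, but a learner with far fewer than $Q$ examples will probably see no positive example. Any $Q$ lines cover more than half of the plane, so an accurate $h^+$ contains fewer than $Q$ of the $Q^2+Q$ possible targets.

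Another approach is to learn first and repair afterwards. Under a product distribution, accurate hypotheses for *parent*, *brother* and *uncle* violate the rule on few triples. The triangle removal lemma (Ruzsa and Szemerédi 1978) then shows that a few corrections remove every violation. But the corrections depend on all three hypotheses, the lemma requires a product distribution, and its bounds are provably not polynomial.

Finally, if the samples of all runs are brought together, we may simply search for a solution consistent with all of them. This is the kind of shared information that Kearns's model excludes. Our runs must each commit to their predictions alone.

## PAC Learning with Laws

Let $\mathcal F$ be a nonempty class of concepts over an input space $X$, of VC dimension at most $d$, where $d\geq1$. We identify sets with their characteristic functions, and write $f\Delta g$ for symmetric difference. A $k$-ary relation on $\Omega$ is a concept over $X=\Omega^k$. To avoid questions of measurability we take $X$ to be countable; none of our bounds depends on $X$.

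A run with target $f\in\mathcal F$ receives independent examples $(x,f(x))$, with $x$ drawn from a distribution $\mathcal D$. As in (Kearns 1992), $\mathcal D$ is arbitrary but is the same for all runs. An algorithm is *oblivious* if each run sees only its own examples and its own random bits. The *distance* between $f$ and $g$ is $\mathcal D[f\Delta g]$. Throughout, $0<\epsilon,\delta\le\frac12$, and constants in asymptotic notation are absolute.

**Definition 1** *A* bracket *is a pair $h=(h^-,h^+)$ of subsets of $X$ with $h^-\subseteq h^+$. It* asserts *the value $\sigma$ at $x$ if $h^-(x)=h^+(x)=\sigma$. It is* $\epsilon$-good *for $f$ if it asserts $f(x)$ at $x$ with probability at least $1-\epsilon$ when $x$ is drawn from $\mathcal D$.*

Both hypotheses of an $\epsilon$-good bracket have error at most $\epsilon$. They need not belong to $\mathcal F$.

**Definition 2** *A* law *on $\ell$ concepts is a set $\Phi\subseteq\mathcal F^\ell$. Brackets $h_1,\dots,h_\ell$* admit $\Phi$ on $A\subseteq X$ *if some $(g_1,\dots,g_\ell)\in\Phi$ satisfies $h_i^-(x)\le g_i(x)\le h_i^+(x)$ for all $i$ and all $x\in A$. They* $M$-admit *$\Phi$ if they admit it on every set of at most $M$ points. They* admit *$\Phi$ if they admit it on $X$.*

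Both conditions refer only to the hypotheses, so they can serve as tests of the law without further sampling. No such test can detect a law that fails very rarely, which is why Kearns restricts attention to "fair" pairs of targets. Our first observation is that substantial failures are always detected.

**Theorem 1** *Let $h_i$ be $\epsilon$-good for $f_i$, for $1\le i\le\ell$.*

- *If the brackets admit $\Phi$, then some $(g_1,\dots,g_\ell)\in\Phi$ has $\mathcal D[f_i\Delta g_i]\le\epsilon$ for every $i$.*
- *Suppose the brackets $M$-admit $\Phi$. Let $x_1,\dots,x_M$ each have distribution $\mathcal D$, with any dependence among them. Then with probability at least $1-\ell M\epsilon$, some member of $\Phi$ agrees with $(f_1,\dots,f_\ell)$ on these points.*

**Proof:** A concept between $h_i^-$ and $h_i^+$ agrees with $f_i$ wherever $h_i$ asserts the correct value. This gives the first claim. For the second, with probability at least $1-\ell M\epsilon$ every $h_i$ asserts the correct value at every $x_j$. ■(Theorem 1)

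It remains to ensure that true laws pass the tests. We will use five standard facts. Except in F4, they concern any class of VC dimension at most $d$.

- **F1** (Sauer 1972). The class induces at most $(n+1)^d$ labelings of $n$ points, and at most $(en/d)^d$ if $n\ge d$.
- **F2** (Assouad 1983). The dual class has VC dimension less than $v=2^{d+1}$. Hence any $n$ concepts take at most $(n+1)^v$ different vectors of values on $X$.
- **F3** (Haussler and Welzl 1987; Haussler 1995). There is an absolute constant $c\ge1$ such that the following hold for every distribution and every $0<\beta\le\frac12$. Some set of at most $(d/\beta)^c$ points meets every concept of weight greater than $\beta$ (a *$\beta$-net*). Some set of at most $(1/\beta)^{cd}$ concepts comes within distance $\beta$ of every concept (a *$\beta$-cover*).
- **F4** (Vapnik and Chervonenkis 1971; see Devroye, Györfi and Lugosi 1996, Theorem 12.5). Suppose a family of sets induces at most $\Pi$ labelings of any $n$ points. In a sample of size $n$, the probability that some set has frequency differing from its weight by more than $\alpha$ is at most $8\Pi e^{-n\alpha^2/32}$.
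- **F5** (Blumer et al. 1989). With probability at least $1-\delta$, every concept consistent with $O(\frac d\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta)$ random examples has error at most $\epsilon$.

## The Intuition Behind the Algorithm

Suppose for now that the distribution is known. A natural plan is to round each concept to a nearby *center* in a $\gamma$-cover. For each tuple of centers we fix in advance one solution that rounds to it, if there is one. A run knows only its own center. It therefore makes its bracket wide enough to hold its part of the chosen solution for every possible value of the other centers.

This plan fails. There may be about $\gamma^{-d(\ell-1)}$ possibilities, and each may widen the bracket by $\gamma$. Decreasing $\gamma$ does not help.

To repair the plan, we imagine that the runs can talk. Each first announces its center, from which its target differs on a small *error set*. The run then reveals points of its error set, one at a time. These points determine a small *container*. A run may speak again only if a noticeable part of its error set lies outside its container. The key fact is that no run can speak $2d$ times, no matter how small a part we regard as noticeable.

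We can therefore lower the threshold after every round, keeping it far below the reciprocal of the number of conversations possible so far. When the conversation stops, every error set lies inside its container except for a remainder. The remainders are negligible even when summed over *all* conversations.

Now we fix one solution for each conversation, and dispense with the talking. Each run accommodates every conversation in which it could have taken part. There are very many of these, but the run's own container depends only on its target and on the rounds in which it spoke. Only a few containers arise, so the bracket stays narrow.

## Containers for Small Sets

In this section $\mu$ is a distribution on a finite set $U$. The family $\mathcal N$ consists of subsets of $U$ of weight at most $\gamma$, and has VC dimension at most $d$.

**Lemma 2** *The probability $p$ that $2d$ independent points drawn from $\mu$ all lie in a single member of $\mathcal N$ is at most $(44d\gamma)^d$.*

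**Proof:** Draw $n=2d+\lfloor 1/(2\gamma)\rfloor$ independent points $x_1,\dots,x_n$. Say that a set $I$ of indices is *cut out* if $I=\{j:x_j\in E\}$ for some $E\in\mathcal N$.

Fix $I$ of size $2d$. With probability $p$, some $E$ contains the points indexed by $I$. Choose such an $E$ as a function of those points. There are at most $1/(2\gamma)$ other points, and they all miss $E$ with probability at least $\frac12$. Thus $I$ is cut out with probability at least $p/2$. Taking the expected number of sets cut out and applying F1, we obtain
$$\frac p2\left(\frac n{2d}\right)^{2d}\le\frac p2\binom n{2d}\le\left(\frac{en}d\right)^d .$$
Since $n\ge1/(2\gamma)$, this gives $p\le2(4ed/n)^d\le(16ed\gamma)^d\le(44d\gamma)^d$. ■(Lemma 2)

For a sequence $Y$ of points, $Yy$ denotes $Y$ with the point $y$ appended.

**Lemma 3** *Let $0<\eta<1$ and $\gamma=\eta^2/(50d)$. There is a collection of* light *sequences of points of $U$, and a* container *$C(Y)\subseteq U$ for each light $Y$, such that:*

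- *The empty sequence is light, and every light sequence has length less than $2d$.*
- *$\mu[C(Y)]\le\eta$ for every light $Y$.*
- *If $Y$ is light, $E\in\mathcal N$ contains all points of $Y$, and $y\in E-C(Y)$, then $Yy$ is light.*

**Proof:** For $Y$ of length $j\le2d$, let $\varphi(Y)$ be the probability that a single member of $\mathcal N$ contains $Y$ together with $2d-j$ independent random points. Call $Y$ light if $j<2d$ and $\varphi(Y)<\eta^{2d-j}$. The empty sequence is light by Lemma 2. For light $Y$ of length $j$, set
$$C(Y)=\{y\in U:\varphi(Yy)\ge\eta^{2d-j-1}\}.$$
The mean of $\varphi(Yy)$ over a random $y$ is $\varphi(Y)$, so Markov's inequality gives $\mu[C(Y)]\le\eta$.

In the third claim we have $\varphi(Yy)<\eta^{2d-j-1}$. If $j+1=2d$ this says $\varphi(Yy)<1$, which is impossible because $E$ contains $Yy$. So $j+1<2d$, and $Yy$ is light. ■(Lemma 3)

The potential $\varphi$ is a relative of the shattering probabilities of (Hanneke 2012), which Goel et al. (2023) use to bound mistakes in prediction with abstention. Determining a container from a few of a set's own points follows the hypergraph container method (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015).

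## Coordination Without Communication

The following theorem is our main technical result. It says that $\ell$ parties can each write down a short list of solutions, so that the lists have a common member whenever their concepts obey the law. Moreover, the *union* of all the errors that a party's list makes on its own concept is small.

**Theorem 4** *For all $d$, $\ell$ and $\epsilon$ there is an integer $r=r(d,\ell,\epsilon)\le(1/\epsilon)^{2^{O(d\ell)}}$ with the following property. Let $\mathcal F$ have VC dimension at most $d$, let $\Phi\subseteq\mathcal F^\ell$, and let $\mu$ be a distribution with finite support $U\subseteq X$. Then there are sets $\Lambda_i(f)\subseteq\Phi$, for $1\le i\le\ell$ and $f\in\mathcal F$, such that:*

- *(Size) $\Lambda_i(f)$ has at most $r$ members, and depends on $f$ only through its values on $U$.*
- *(Accuracy) The union of the sets $g_i\Delta f$, over all $(g_1,\dots,g_\ell)\in\Lambda_i(f)$, has weight at most $\epsilon$ under $\mu$.*
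- *(Agreement) If $(f_1,\dots,f_\ell)\in\Phi$, then $\Lambda_1(f_1)\cap\dots\cap\Lambda_\ell(f_\ell)\neq\emptyset$.*

**Proof:** Let $T=2d\ell$, $\eta=\epsilon/2^{T+1}$ and $\gamma=\eta^2/(50d)$. Fix an ordering of $U$, and an ordered $\gamma$-cover of $\mathcal F$ under $\mu$ as in F3.

The *center* of $f$ is the first member $z$ of the cover within distance $\gamma$ of $f$, and its *error set* is $E(f)=(f\Delta z)\cap U$. Both depend only on the values of $f$ on $U$. Let $\mathcal N_z$ be the family of error sets of the concepts with center $z$. Symmetric difference with a fixed set preserves shattering, so $\mathcal N_z$ has VC dimension at most $d$. Lemma 3 gives light sequences and containers $C_z(Y)$ for each $z$.

With $c$ as in F3, define
$$N_0=(1/\gamma)^{cd\ell},\qquad \beta_t=\eta/N_t,\qquad N_{t+1}=N_t\cdot\ell\,(d/\beta_t)^c .$$
For each $t$, each center $z$ and each sequence $Y$ that is light for $z$, fix a $\beta_t$-net $P_t(z,Y)\subseteq U$ for the family $\{E-C_z(Y):E\in\mathcal N_z\}$. This family has VC dimension at most $d$, so we may take $|P_t(z,Y)|\le(d/\beta_t)^c$.

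*The conversation.* Given $(f_1,\dots,f_\ell)\in\mathcal F^\ell$, party $i$ states the center $z_i$ of $f_i$ and starts with an empty sequence $Y_i$. In round $t=0,1,\dots$, the conversation stops if
$$\mu[E(f_i)-C_{z_i}(Y_i)]\le\beta_t\quad\text{for every } i. \tag{1}$$
Otherwise, the least $i$ violating (1) announces the first point of $P_t(z_i,Y_i)$ lying in $E(f_i)-C_{z_i}(Y_i)$, and appends it to $Y_i$. Such a point exists by the definition of a net.

By Lemma 3, each $Y_i$ remains light and inside $E(f_i)$. Thus each party speaks fewer than $2d$ times, and the conversation stops in some round $t<T$.

The *transcript* consists of the centers, followed by the speaker and the point of each announcement. There are at most $N_0$ tuples of centers, and at most $\ell(d/\beta_t)^c$ ways to continue a partial transcript in round $t$. Hence at most $N_t$ transcripts stop in round $t$.

*The lists.* For each transcript $\tau$ produced by some member of $\Phi$, fix one member $\mathbf g^\tau=(g_1^\tau,\dots,g_\ell^\tau)\in\Phi$ that produces it. Let $\Lambda_i(f)$ consist of those $\mathbf g^\tau$ for which $\tau$ is produced by some member of $\Phi$ whose $i$th entry agrees with $f$ on $U$.

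*Agreement.* If $(f_1,\dots,f_\ell)\in\Phi$ has transcript $\tau$, then $\mathbf g^\tau$ belongs to every $\Lambda_i(f_i)$.

*Accuracy.* Fix $i$ and $f$, and let $z$ be the center of $f$. Consider a transcript $\tau$ contributing to $\Lambda_i(f)$. Let $t$ be the round in which it stops, and let $Y^\tau$ be the final sequence of party $i$.

First, $\tau$ is produced by a tuple whose $i$th entry has center $z$ and error set $E(f)$. Each point announced by party $i$ is determined by $z$, $E(f)$, the round number and that party's earlier points. So for our fixed $f$, the sequence $Y^\tau$ is determined by the set of rounds in which party $i$ spoke. At most $2^T$ different containers $C_z(Y^\tau)$ therefore occur as $\tau$ varies.

Second, $\tau$ is also produced by $\mathbf g^\tau$. So $g_i^\tau$ has center $z$, and by (1) the remainder $E(g_i^\tau)-C_z(Y^\tau)$ has weight at most $\beta_t$. Moreover,
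$$(g_i^\tau\Delta f)\cap U\ \subseteq\ E(f)\ \cup\ C_z(Y^\tau)\ \cup\ \big(E(g_i^\tau)-C_z(Y^\tau)\big).$$
The union of these sets over all contributing $\tau$ has weight at most
$$\gamma+2^T\eta+\sum_{t<T}N_t\beta_t\le(1+2^T+T)\eta\le\epsilon .$$

*Size.* By construction, $\Lambda_i(f)$ depends only on the values of $f$ on $U$, and has at most $r=\lceil TN_T\rceil$ members. Since $N_t\ge N_0\ge\max(\ell,d/\eta)$, we have $N_{t+1}\le N_t^{2c+2}$. Also $\log N_0=O(T^2\log\frac1\epsilon)$. It follows that $\log r\le2^{O(T)}\log\frac1\epsilon$. ■(Theorem 4)

Letting the tolerance shrink with the number of cases distinguished so far is the device behind the strong regularity lemma of (Alon et al. 2000). Here the number of rounds is independent of $\epsilon$, and each round has only polynomial cost. This is why $r$ is polynomial in $1/\epsilon$.

## The Main Algorithm

Theorem 4 presumes that all parties use the same $\mu$. Oblivious runs that do not know $\mathcal D$ cannot arrange this. Instead, each run will estimate what it *would* have done on a random common sample. Averaging over independent batches is the starting point of the pointwise replicable learner of (Hopkins, Impagliazzo and Ye 2025). To control all inputs at once we use the dual VC dimension, as in (Moran and Yehudayoff 2016).

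For a list $L\subseteq\mathcal F$, write $W(L,f)=\bigcup_{g\in L}(g\Delta f)$.

**Lemma 5** *For every integer $s\ge1$ and every $0<\alpha\le\frac12$ there is an integer $n(s,\alpha)\le(ds/\alpha)^{O(1)}$ such that the following holds for every $\mathcal D$. With probability at least $1-\alpha$, the empirical distribution $\mu$ of $n(s,\alpha)$ random points satisfies*
$$\mathcal D[W(L,f)]\le\mu[W(L,f)]+\alpha$$
*for all $f\in\mathcal F$ and all $L\subseteq\mathcal F$ with $|L|\le s$.*

**Proof:** By F1, these sets induce at most $(n+1)^{d(s+1)}$ labelings of $n$ points. Apply F4. ■(Lemma 5)

The algorithm is given laws $\Phi_1,\dots,\Phi_q\subseteq\mathcal F^\ell$ and an integer $M\ge1$. Set
$$\theta=\frac1{2M\ell},\qquad\alpha=\frac{\epsilon\theta}4,\qquad s=1+q\ell\cdot r\Big(d,\ell,\frac\alpha{q\ell}\Big),\qquad n=n(s,\alpha).$$
With $v=2^{d+1}$, let $R$ be the least positive integer satisfying
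$$e^{-2R\alpha^2}\le\frac\delta2\qquad\text{and}\qquad16(Rs+1)^v e^{-R\theta^2/32}\le\frac\delta2. \tag{2}$$

For each $S\in X^n$ and each $a\le q$, fix once and for all the sets $\Lambda^S_{a,i}$ given by Theorem 4 for the law $\Phi_a$, the empirical distribution of $S$, and accuracy $\alpha/(q\ell)$. Let the list $L(S,f)$ contain the $i$th entries of the members of $\Lambda^S_{a,i}(f)$, for all $a$ and $i$. Add to it one concept of $\mathcal F$ that agrees with $f$ on $S$, chosen from the labeled sample by a fixed rule. Then $1\le|L(S,f)|\le s$, and $L(S,f)$ is determined by the points of $S$ and their labels.

**Main Algorithm:**

1. Draw $R$ independent batches $S_1,\dots,S_R$, each of $n$ examples of the target $f$.
2. Form the lists $L_b=L(S_b,f)$.
3. For $x\in X$ and $\sigma\in\{0,1\}$, let $\hat p_\sigma(x)$ be the fraction of the $R$ lists that contain a concept with value $\sigma$ at $x$.
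4. Output $h^-=\{x:\hat p_0(x)<\theta\}$ and $h^+=\{x:\hat p_1(x)\ge\theta\}$.

The lists are nonempty, so $\hat p_0+\hat p_1\ge1$. Since $\theta\le\frac12$, this gives $h^-\subseteq h^+$. The bracket asserts $\sigma$ at $x$ exactly when $\hat p_{1-\sigma}(x)<\theta$.

**Theorem 6** *Let $\mathcal F$ have VC dimension at most $d$, and let $\Phi_1,\dots,\Phi_q$ be any laws on $\ell$ concepts. The Main Algorithm is oblivious and takes at most $(qM/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples. For every distribution $\mathcal D$ and every target in $\mathcal F$, there is an event called* success, *which depends only on that run's examples and has probability at least $1-\delta$, such that:*

- *(Learning) A successful run outputs a bracket that is $\epsilon$-good for its target.*
- *(Inference) If $\ell$ successful runs, not necessarily distinct, have targets $(f_1,\dots,f_\ell)\in\Phi_a$, then their brackets $M$-admit $\Phi_a$.*

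**Proof:** From (2) we have $R=O(\alpha^{-2}(v\log(vs/\alpha)+\log\frac1\delta))$. The bound on the sample size $Rn$ now follows from Theorem 4 and Lemma 5.

Let $A^f_{x,\sigma}$ be the set of $S\in X^n$ for which some member of $L(S,f)$ has value $\sigma$ at $x$. Let $p^f_\sigma(x)$ be its probability under $\mathcal D^n$. We call a run successful if
$$\frac1R\sum_{b=1}^R\mathcal D[W(L_b,f)]\le4\alpha \tag{3}$$
and
$$|\hat p_\sigma(x)-p^f_\sigma(x)|\le\theta\quad\text{for all }x\in X\text{ and }\sigma\in\{0,1\}. \tag{4}$$

*Probability of success.* By Accuracy in Theorem 4, $W(L(S,f),f)$ has empirical weight at most $\alpha$ on $S$. By Lemma 5, its weight under $\mathcal D$ is at most $2\alpha$ except with probability $\alpha$. Its expected weight is thus at most $3\alpha$. By Hoeffding's inequality and (2), condition (3) fails with probability at most $\delta/2$.

For (4), regard the batches as $R$ independent points of $X^n$. Then $\hat p_\sigma(x)$ is the frequency of $A^f_{x,\sigma}$. For any $R$ batches, which of them lie in $A^f_{x,\sigma}$ is determined by $\sigma$ and by the values at $x$ of at most $Rs$ concepts. By F2, these sets induce at most $2(Rs+1)^v$ labelings. By F4 and (2), condition (4) fails with probability at most $\delta/2$.

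*Learning.* The bracket fails to assert $f(x)$ exactly when $\hat p_{1-f(x)}(x)\ge\theta$. The mean of $\hat p_{1-f(x)}(x)$ under $\mathcal D$ is the left side of (3). By Markov's inequality, the failure set has weight at most $4\alpha/\theta=\epsilon$.

*Inference.* Fix a set $A$ of at most $M$ points. Consider the triples $(i,x,\sigma)$ such that $x\in A$ and $h_i$ asserts $\sigma$ at $x$. There are at most $M\ell$ of them. By (4), each satisfies
$$p^{f_i}_{1-\sigma}(x)<2\theta=\frac1{M\ell}.$$
Hence there is a single $S\in X^n$ lying outside $A^{f_i}_{x,1-\sigma}$ for all of these triples. (No run need have drawn this $S$.) Every member of $L(S,f_i)$ then agrees with every assertion of $h_i$ on $A$.

By Agreement in Theorem 4, some $(g_1,\dots,g_\ell)\in\Phi_a$ has $g_i\in L(S,f_i)$ for all $i$. This solution shows that the brackets admit $\Phi_a$ on $A$. ■(Theorem 6)

Note that $M$ does not appear in the exponent. Note also that finite VC dimension cannot be dropped, since it is necessary for the Learning condition alone (Blumer et al. 1989).

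## Entire Solutions Under a Known Distribution

We now let the algorithm depend on $\mathcal D$, as in (Benedek and Itai 1991). The runs are still oblivious, but the restriction to $M$ inputs disappears.

**Theorem 7** *Let $\mathcal F$ have VC dimension at most $d$, let $\Phi_1,\dots,\Phi_q$ be any laws on $\ell$ concepts, and let $\mathcal D$ be known. There is an oblivious algorithm taking at most $(q/\epsilon)^{2^{O(d\ell)}}\log\frac1\delta$ examples, each run of which succeeds with probability at least $1-\delta$, such that:*

- *(Learning) A successful run outputs a bracket that is $\epsilon$-good for its target.*
- *(Inference) If $\ell$ successful runs have targets $(f_1,\dots,f_\ell)\in\Phi_a$, then their brackets admit $\Phi_a$.*

**Proof:** Let $\epsilon'=\epsilon/(4q\ell)$, $s=1+q\ell\cdot r(d,\ell,\epsilon')$ and $\zeta=\epsilon/(4s)$. Since $\mathcal D$ is known, we can fix in advance a finitely supported $\mu$ satisfying the conclusion of Lemma 5 for $s$ and $\alpha=\epsilon/4$.

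Let $\Phi'_a$ be the set of tuples $\mathbf g\in\mathcal F^\ell$ for which some member of $\Phi_a$ is within distance $\zeta$ of $\mathbf g$ in every coordinate, under $\mathcal D$. Fix such a member $\pi_a(\mathbf g)$ for each $\mathbf g\in\Phi'_a$. Apply Theorem 4 to $\Phi'_a$, $\mu$ and $\epsilon'$, obtaining sets $\Lambda_{a,i}$. There is no circularity here, because $r$ does not depend on the law.

A run uses F5 to find $\hat f\in\mathcal F$, and it succeeds if $\mathcal D[\hat f\Delta f]\le\zeta$. This requires only the stated number of examples. The run then forms the lists
$$L'=\{g_i\},\qquad L=\{\hat f\}\cup\{\pi_a(\mathbf g)_i\},$$
where $a\le q$, $i\le\ell$ and $\mathbf g\in\Lambda_{a,i}(\hat f)$ range over all possibilities. It outputs the intersection of $L$ as $h^-$ and the union of $L$ as $h^+$.

We have $\mu[W(L',\hat f)]\le q\ell\epsilon'=\epsilon/4$, so $\mathcal D[W(L',\hat f)]\le\epsilon/2$. The bracket asserts the correct value outside $W(L,f)$. This set is covered by $W(L',\hat f)$ together with $\hat f\Delta f$ and the sets $\pi_a(\mathbf g)_i\Delta g_i$. On a successful run, the latter are at most $s$ sets of weight at most $\zeta$ each. The total weight is at most $\epsilon/2+s\zeta<\epsilon$.

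If the targets of successful runs form a tuple in $\Phi_a$, then $(\hat f_1,\dots,\hat f_\ell)\in\Phi'_a$. By Agreement, some $\mathbf g$ belongs to every $\Lambda_{a,i}(\hat f_i)$. The $i$th entry of the solution $\pi_a(\mathbf g)\in\Phi_a$ is in the list $L$ of run $i$, and hence lies in its bracket. ■(Theorem 7)

## The Exponent Must Be Exponential

In the proof of Theorem 4, each round raises the number of conversations to a power. We now show that no algorithm can avoid this growth in the setting of Theorem 7.

The targets will encode a chain of longer and longer messages on smaller and smaller sets. Accuracy forces any admitted solution to contain the true first message. Each message then forces the next, because it checks the next at a place unknown to the run that holds it. The last message is written on a set too small to be seen.

**Theorem 8** *Let $\ell\ge2$, $d\ge40$ and $T=\ell\lfloor d/40\rfloor$. There are a class $\mathcal F$ of VC dimension at most $d$ and a law $\Phi\subseteq\mathcal F^\ell$ such that for every $\epsilon\le1/(16T)$, some distribution $\mathcal D$ has the following property. Suppose $\ell$ oblivious runs take at most $m$ examples each, and for every tuple of targets in $\Phi$, with probability at least $\frac12$ their brackets are $\epsilon$-good and admit $\Phi$. Then*
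$$m\ge\frac14\left(\frac1{8T\epsilon}\right)^{5^{T-1}}.$$
*In particular, $m\ge(1/\epsilon)^{2^{\Omega(d\ell)}}$ when $\epsilon\le(8T)^{-2}$. This holds even if the runs know $\mathcal D$, $\Phi$ and their positions in the tuple, and share their random bits.*

**Proof:** *The class.* Let $Q_1\ge4$ be a power of two, and let $Q_{t+1}=Q_t^5$. For $1\le t\le T$, let $X_t$ and $Z_t$ be copies of the 40-dimensional space over the field of $Q_t$ elements, with the $X_t$ disjoint. Each $z\in Z_t$ names the hyperplane
$$H(z)=\Big\{x\in X_t:\ x^{(40)}=z^{(40)}+\sum_{j<40}z^{(j)}x^{(j)}\Big\}.$$
Each hyperplane covers a fraction $1/Q_t$ of $X_t$, and two different ones share at most a fraction $1/Q_t^2$. By inclusion-exclusion, any $Q_t$ of them cover more than half of $X_t$.

Run $i$ *owns* the levels $t\equiv i\pmod\ell$. A concept of type $i$ is a union of one hyperplane $H(z_t)$ from each level that run $i$ owns. Let $\mathcal F$ contain the concepts of all types, with a disjoint copy of the construction for each value of $Q_1$.

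A nonempty shattered set lies inside one concept, so it meets at most $\lfloor d/40\rfloor$ of the spaces $X_t$. In each of these spaces its points are affinely independent and lie in a hyperplane, so there are at most 40 of them. Thus the VC dimension is at most $d$.

*The law.* For $t<T$, let $K_t$ be the field of $Q_t^{20}$ elements. Then $|Z_t|=|K_t|^2$ and $|Z_{t+1}|=|K_t|^{10}$. Using fixed bijections, we read $z_t$ as a pair $(a_t,b_t)\in K_t^2$, and $z_{t+1}$ as a polynomial of degree at most 9 over $K_t$. Call $(z_1,\dots,z_T)$ a *chain* if
$$z_{t+1}(a_t)=b_t\quad\text{for every }t<T.$$
A chain determines one concept of each type, and $\Phi$ is the set of tuples so obtained. We will use the bound
$$|Z_1\times\dots\times Z_{t-1}|\le Q_t^{40(1/5+1/25+\cdots)}=Q_t^{10}. \tag{5}$$

*The distribution and the targets.* Given $\epsilon$, take the copy with $1/(8T\epsilon)<Q_1\le1/(4T\epsilon)$. Let $\mathcal D$ choose a uniform level $t$ and then a uniform point of $X_t$.

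Choose $z_T,a_1,\dots,a_{T-1}$ uniformly and independently. Working downwards, set $z_t=(a_t,z_{t+1}(a_t))$. The targets are those of this chain. Fix the $m$ input points and the random bits of every run; these are independent of the chain. Each run's bracket is now a function of the $z_t$ that it owns. We bound the probability, over the chain, that the brackets are $\epsilon$-good and admit $\Phi$.

For a bracket $h$, let $B_t(h)=\{z\in Z_t:H(z)\subseteq h^+\}$ if $h^+$ covers at most half of $X_t$, and let $B_t(h)=\emptyset$ otherwise. In either case $|B_t(h)|<Q_t$.

Suppose the brackets are $\epsilon$-good and contain the solution given by a chain $(z'_1,\dots,z'_T)$. Its first concept is within distance $\epsilon$ of the first target. Since $H(z_1)$ has weight $1/(TQ_1)\ge4\epsilon$, the chain comes from the same copy. It also has $z'_1=z_1$, because any other hyperplane misses at least three quarters of $H(z_1)$.

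Furthermore, an $\epsilon$-good upper hypothesis covers at most a fraction $1/Q_t+T\epsilon<\frac12$ of $X_t$. So for each $t$, we have $z'_t\in B_t(h)$, where $h$ is the bracket of the owner of level $t$.

*Each level forces the next.* Fix $t<T$. The owner of level $t+1$ does not own level $t$, so its bracket is a function of $z_1,\dots,z_{t-1}$ and $z_{t+1},\dots,z_T$. Let $B^*$ be the union of $B_{t+1}(h)$ over the brackets it would output as $z_1,\dots,z_{t-1}$ range over all values, with $z_{t+1},\dots,z_T$ held fixed.

By (5), $|B^*|\le Q_t^{10}Q_{t+1}=Q_t^{15}$. The pair $(B^*,z_{t+1})$ is independent of $a_t$. Two different polynomials of degree at most 9 agree at no more than 9 points. So the probability that some member of $B^*$ other than $z_{t+1}$ takes the value $z_{t+1}(a_t)$ at $a_t$ is at most
$$9Q_t^{15}/Q_t^{20}=9Q_t^{-5}.$$
These probabilities sum to less than $0.02$.

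Suppose none of these events occurs. If $z'_t=z_t$, then $z'_{t+1}(a_t)=b_t=z_{t+1}(a_t)$ and $z'_{t+1}\in B^*$, so $z'_{t+1}=z_{t+1}$. By induction $z'_T=z_T$. Hence $z_T\in B_T(h)$ for the bracket $h$ of the owner of level $T$.

*The last level is invisible.* Each point of $X_T$ lies in $H(z_T)$ with probability $1/Q_T$. So except with probability $m/Q_T$, the owner of level $T$ sees no positive example in $X_T$. Its labeled sample is then determined by $z_1,\dots,z_{T-1}$. By (5), in this case $B_T(h)$ lies within a fixed set of at most $Q_T^{11}$ names. That set contains $z_T$ with probability at most $Q_T^{-29}<0.01$.

Altogether, the brackets are $\epsilon$-good and admit $\Phi$ with probability at most $m/Q_T+0.03$. This remains true after averaging over the inputs and the random bits. Hence $m\ge Q_T/4$, and $Q_T=Q_1^{5^{T-1}}$. ■(Theorem 8)

By contrast, runs that pool their data can output any member of $\Phi$ consistent with all the samples. By F5, this requires only $O(\frac1\epsilon(d\log\frac1\epsilon+\log\ell))$ examples of each target. The doubly exponential cost in Theorem 8 is thus due entirely to isolation.

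## Comments and Applications

Theorem 6 is easiest to read for an implication. If a true law implies a universally quantified rule with at most $M$ atoms, then the rule holds everywhere with lower hypotheses in its premises and upper hypotheses in its conclusion. For our opening example, with $M=3$, we obtain
$$h^-_{\rm parent}(x,y)\wedge h^-_{\rm brother}(y,z)\Rightarrow h^+_{\rm uncle}(x,z)\quad\text{for all }x,y,z.$$
The distribution on pairs need not be a product. For the formula $(\wedge_i f_i)\Rightarrow f_j$ that Kearns left unresolved, $M=1$ gives $\bigcap_i h_i^-\subseteq h_j^+$.

Larger values of $M$ support longer deductions. Suppose the law says that *ancestor* is the transitive closure of *parent*. Then the endpoints of any path of fewer than $M$ asserted *parent* pairs lie in $h^+_{\rm ancestor}$, at a cost polynomial in $M$. Laws may also mention any exactly known relations and functions, so the mixed logic of (Kearns 1992) is covered as well.

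For universal sentences of pure logic with clauses of bounded length, the laws need not be named individually.

**Corollary 9** *Fix $d$, $k$ and $w$, and let $\mathcal F$ be a class of $k$-ary relations of VC dimension at most $d$. There is a single oblivious algorithm, taking $\mathrm{poly}(1/\epsilon)\log\frac1\delta$ examples, whose runs succeed with probability at least $1-\delta$ under every distribution. Successful runs output $\epsilon$-good brackets. Their assertions never violate a true universally quantified clause built from equalities and at most $w$ atoms of the target relations.*

**Proof:** We may assume there are exactly $w$ such atoms, by repeating one if necessary. The clause forbids one vector of truth values for them whenever their $kw$ arguments show one of certain patterns of equalities. There are $2^w$ vectors and at most $(kw)^{kw}$ patterns. Take one law on $w$ concepts for each vector and pattern, and apply Theorem 6 with $\ell=M=w$. ■(Corollary 9)

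For arbitrary laws, polynomial dependence on their number $q$ cannot be avoided. Let $\mathcal F$ be the singletons of $\{1,\dots,q\}$ under the uniform distribution, and let law $a$ state that $f(a)=1$. Take $q\ge8$ and $\epsilon\le\frac18$, so that an $\epsilon$-good $h^+$ has at most $q/4$ points. For a random target $\{a\}$, a run with $m$ examples is $\epsilon$-good and has $a\in h^+$ with probability at most $m/q+\frac14$. Success with probability $\frac34$ therefore requires $m\ge q/2$.

The number of runs, on the other hand, costs very little, because success is a property of each run separately. Giving the $i$th run confidence $\delta/(2i^2)$ makes an unending sequence of runs all succeed with probability at least $1-\delta$. The Inference condition then holds for every $\ell$-tuple in the pool.

Our algorithms meet the first two of Kearns's three conditions: the runs are oblivious, and the brackets form a closed system. They output two hypotheses, and his Theorem 1 shows that one is not enough when the distribution is unknown. We do not claim his third condition, succinctness. Our hypotheses are Boolean combinations of concepts of $\mathcal F$, and the number of concepts used may grow polynomially with $1/\epsilon$.

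## Conclusion

We have shown that for classes of finite VC dimension, isolated learners can respect any law given in advance, using polynomially many examples. They can do so on every $M$ inputs when the distribution is unknown, and on all inputs at once when it is known. In the second case the worst-case degree of the polynomial is $2^{\Theta(d\ell)}$.

We have not determined whether entire solutions can be guaranteed under an unknown distribution. Theorem 8 also does not settle the best exponent in Theorem 6 for small $M$. Finally, it would be valuable to identify natural classes and laws for which the lists of Theorem 4 can be computed efficiently.
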